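# The Exact Worst-Case Convergence Rate of the Infeasible Central Path for Mixed Symmetric Cone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the infeasible central path can converge for a solvable monotone mixed linear complementarity problem with a positive definite free block, over a symmetric cone of rank $r\ge2$. As the path parameter $\nu$ tends to zero, the distance to the limit is $O(\nu^{1/2^{r-1}})$ if the matrix is symmetric and $O(\nu^{1/3^{r-1}})$ in general, with constants depending on the instance. Examples show that both exponents are exact. On the symmetric example, the full-NT step algorithm with update $\theta=1/(66r)$, started at the identity, needs at least $65r2^{r-1}\log(1/(10r^3\varepsilon))$ iterations to come within distance $\varepsilon$ of the unique solution. We also show that the central path of a strictly feasible primal-dual pair of semidefinite programs of order $r\ge 2$ is analytic in $\mu^{1/N}$ for some $N\le 2^{r-2}$, and that this bound is sharp.

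*2010 Mathematics Subject Classification.* 90C33, 90C51, 90C22.

*Key words and phrases.* Mixed linear complementarity problem, Symmetric cone, Central path, Convergence rate, Mediated set.

## 1. Introduction

Mixed symmetric cone linear complementarity problems (MSLCPs) couple a complementarity condition with linear equations in free variables. Interior-point methods reduce the residuals of monotone MSLCPs at a linear rate. This paper concerns the rate at which they approach a solution.

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra (EJA) of rank $r$ with cone of squares $\mathcal K$, and let $\mathcal U$ be a Euclidean space of dimension $m\ge0$. The MSLCP asks for $(x,y,s)\in\mathcal K\times\mathcal U\times\mathcal K$ with

$$
\begin{pmatrix}s\\0\end{pmatrix}=M\begin{pmatrix}x\\y\end{pmatrix}+\begin{pmatrix}q_1\\q_2\end{pmatrix},\qquad x\circ s=0,\qquad M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}.
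$$

We assume throughout that $r\ge2$, that $M$ is monotone ($\langle u,Mu\rangle\ge0$ for all $u$), that $M_{22}$ is positive definite, and that a solution exists.

For symmetric $M$, Nakhaei Amroudi, Shojaeifard and Pirhaji [13] gave a full Nesterov–Todd (NT) step algorithm that follows an infeasible central path with parameter $\nu\downarrow0$. They state an $O(r\log(1/\varepsilon))$ bound on the number of iterations needed to make the gap and the residuals smaller than $\varepsilon$. We ask how much of this bound survives when accuracy is measured by distance, and what the symmetry of $M$ contributes.

Under strict complementarity, the limiting behavior of semidefinite paths was analyzed by Halická [8] and by Preiß and Stoer [15]. Without it, square roots of the parameter suffice for the orthant [19] and for the degenerate semidefinite programs treated in [4]. The error bounds of Sturm [20], extended to symmetric cones by Lourenço [9], have exponents that are powers of $1/2$. Sturm's example and its relatives give paths that converge with an exponent exponentially small in $r$ [11]; see also [14, 18].

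Error bounds control the distance to the solution set, but not the motion of the path along that set. For semidefinite optimization (SDO) of order $r$ with $\ell$ constraints, the best general bounds on convergence to the limit that we know are due to Basu and Mohammad-Nezhad. They proved convergence with exponent $2^{-O(\ell+r^2)}$ [2], and analyticity in $\mu^{1/N}$ with $N=2^{O(\ell^2+r^2\ell+r^4)}$ [3]. The ramification of weighted paths is studied in [10].

We find the exact worst case. The path is analytic in $\nu^{1/N}$, and the largest possible value of the least such $N$ is given below. In each class, the worst convergence exponent is the reciprocal of this value.

| Class of problems | Largest $N$ |
|---|---|
| SDO, primal and dual strictly feasible | $2^{r-2}$ |
| MSLCP with symmetric $M$, as in [13] | $2^{r-1}$ |
| The same with $M_{11}\succ0$ and $m$ free variables | $2^{\min\{r-1,\,m+1\}}$ |
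| MSLCP without symmetry | $3^{r-1}$ |

The upper bounds come from a rule for the decay exponents of the eigenvalues. In the symmetric case, each exponent other than $0,\frac12,1$ is the midpoint of two others. Sets with this kind of property are Reznick's mediated sets [16]. A related connection between exponents and random walks appears in [1], for generic nonarchimedean semidefinite programs.

The extremal symmetric example is a least-squares version of Sturm's chain. The contributions here are the matching upper bounds, the determination of all values of $N$ in the symmetric cases, and the example with base $3$. In that example the path is within $O(\nu^{2/9})$ of the solution set for every $r$, and its slowness comes entirely from drift along the set.

Section 2 collects the tools, and Section 3 describes the path and the algorithm. Section 4 contains the bounds, the examples and the main theorems. Section 5 gives some closing remarks.

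## 2. Preliminaries

We use the following facts on EJAs [6]. The inner product is $\langle x,s\rangle=Tr(x\circ s)$, its norm is $\|\cdot\|$, the identity is $e$, and $x\preceq s$ means $s-x\in\mathcal K$. The quadratic representation $P(u)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$. If $u$ is invertible, then $P(u)$ preserves $\mathrm{int}\,\mathcal K$, and

$$
(P(u)x)^{-1}=P(u^{-1})x^{-1},\qquad \det(P(u)x)=(\det u)^2\det x .
$$

On $\mathrm{int}\,\mathcal K$, inversion reverses the order and has the negative definite derivative $-P(x)^{-1}$. Since $P(x^{-1/2})x'$ has trace $\langle x',x^{-1}\rangle$, we have

$$
x'\preceq\langle x',x^{-1}\rangle\,x\qquad(x'\in\mathcal K,\ x\in\mathrm{int}\,\mathcal K).\tag{2.1}
$$

A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$. The operator $P(\sum t_ic_i)$ acts on $\mathcal V_{ij}$ as multiplication by $t_it_j$. The set of Jordan frames is compact.

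We also use two standard facts on semialgebraic sets [5, 17]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function on $(0,1]$ agrees near $0$ with a convergent power series in some root of $\nu$, called its Puiseux expansion.

Asymptotic notation refers to $\nu\downarrow0$. Constants, denoted by $C$, may depend on the instance and the starting point, but not on $\nu$. We write $u\asymp v$ if $u\preceq Cv$ and $v\preceq Cu$.

A finite set $\mathcal F$ with $\{0,1\}\subseteq\mathcal F\subseteq[0,1]$ is *mediated* if each of its points in $(0,1)$ is the midpoint of two distinct points of $\mathcal F$.

**Lemma 2.1.** *Let $G$ be a $t\times t$ matrix with $\sum_j|G_{ij}|\le2$ and $\sum_{j\le i}|G_{ij}|\le1$ for every $i$. Then $1\le\det(2I-G)\le3^t$. If $G$ has nonnegative entries, then $\det(2I-G)\le2^t$.*

*Proof.* Let $G_k$ be the leading $k\times k$ block, where $0\le k<t$, and suppose that $2I-G_k$ is invertible. Put $h_{k+1}=1$ and $h_j=0$ for $j>k+1$. Define $h_1,\dots,h_k$ by the equations $2h_i=\sum_jG_{ij}h_j$ for $i\le k$.

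Suppose that $H=\max_j|h_j|>1$, and let $i\le k$ be the last index attaining this maximum. Put $\sigma=\sum_{j\le i}|G_{ij}|\le1$ and $H'=\max_{j>i}|h_j|<H$. Then

$$
2H\le\sigma H+(2-\sigma)H'<2H,
$$

which is impossible. Hence $|h_j|\le1$ for all $j$. If $G$ is nonnegative, the same argument applied to the most negative entry shows that $h\ge0$. By the Schur complement formula,

$$
\frac{\det(2I-G_{k+1})}{\det(2I-G_k)}=2-\sum_{j\le k+1}G_{k+1,j}h_j .
$$

This number lies in $[1,3]$, and in $[1,2]$ if $G$ is nonnegative. Induction on $k$ proves the lemma. $\square$

**Lemma 2.2.** *Let $\mathcal F$ be mediated.*

*(i) If $\mathcal F$ has $t$ points in $(0,1)$, then its points have a common denominator at most $2^t$.*

*(ii) If $\mathcal F=1-\mathcal F$ and $\mathcal F$ has $t$ points in $(0,\frac12]$, then its points have a common denominator at most $3^t$.*

*Proof.* In either case, list the $t$ points as $b_1>\dots>b_t$. Write $2b_i=\beta+\gamma$ with $\beta<b_i<\gamma$ in $\mathcal F$. Then $\beta$ is $0$ or some $b_j$ with $j>i$. In case (i), $\gamma$ is $1$ or some $b_l$. In case (ii), it may also be $1-b_l$.

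Thus $(2I-G)b$ is an integer vector for an integer matrix $G$ as in Lemma 2.1, and $G$ is nonnegative in case (i). Cramer's rule gives the result. $\square$

The next construction is known from second-order cone representations of geometric means [12, 21]. We include its proof.

**Lemma 2.3.** *For every integer $\ell\ge1$ there is a mediated set that contains $1/\ell$, has least common denominator $\ell$, and has at most $\lceil\log_2\ell\rceil$ points in $(0,1)$.*

*Proof.* The case $\ell=1$ is trivial, so let $\ell\ge2$ and $t=\lceil\log_2\ell\rceil$. Place weights $\ell-1$, $1$ and $2^t-\ell$ at the points $0$, $1$ and $1/\ell$. The total weight is $2^t$ and the barycenter is $1/\ell$.

Repeat the following step $t$ times. At most three points are occupied and the total weight is even, so either no weight or exactly two weights are odd. If two are odd, say $w\le w'$, move weight $w$ from each of these two points to their midpoint. Then halve all weights. The step preserves the barycenter and leaves at most three points occupied.

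At the end only $1/\ell$ is occupied, so it is the last midpoint formed. Therefore $0$, $1$ and the midpoints form a mediated set containing $1/\ell$. Its least common denominator is a multiple of $\ell$, and it is at most $2^t<2\ell$ by Lemma 2.2. $\square$

## 3. The Infeasible Central Path for MSLCPs

Fix any $\rho_p,\rho_d>0$. Put $(x^0,y^0,s^0)=(\rho_pe,0,\rho_de)$, $\mu^0=\rho_p\rho_d$ and $\mu=\nu\mu^0$. For $0<\nu\le1$, the perturbed problem $P_\nu$ requires the residual of the linear equations to equal $\nu$ times its initial value. Its second block determines $y$ as an affine function of $(x,\nu)$. Eliminating $y$ leaves

$$
s=Sx+\tilde q+\nu p,\tag{3.1}
$$

where

$$
S=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad \tilde q=q_1-M_{12}M_{22}^{-1}q_2,\qquad p=s^0-Sx^0-\tilde q .
$$

The operator $S$ is monotone, and it is symmetric when $M$ is. Moreover $\dim\ker S=\dim\ker M$, and this dimension is at most $m$ when $M_{11}$ is invertible.

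If $(x^*,y^*,s^*)$ is a solution, then $(\hat x,\hat s)=(1-\nu)(x^*,s^*)+\nu(x^0,s^0)$ is an interior solution of (3.1). Hence (3.1) has an interior solution with $x\circ s=\mu e$ [7]. These points form the *central path* $(x(\nu),y(\nu),s(\nu))$.

The proximity measure of [13] equals $\delta(x,s;\mu)=\|e-P(x^{1/2})s/\mu\|$. Let $\mathcal N(\nu)$ be the set of strictly feasible points of $P_\nu$ with $\delta\le\frac12$. On this set,

$$
\tfrac12\mu x^{-1}\preceq s\preceq\tfrac32\mu x^{-1}.\tag{3.2}
$$

A main iteration of the algorithm in [13] takes a feasibility step, multiplies $\nu$ by $1-\theta$, and centers until $\delta<\frac1{16}$. We use only the fact that the $k$-th main iterate, when defined, lies in $\mathcal N((1-\theta)^k)$.

The value proposed in [13] is $\theta=1/(66r)$. The estimate (4.28) there contains a term of order $\theta^2r^3$, so as printed it supports only $\theta=O(r^{-3/2})$. Our results do not depend on that estimate.

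**Lemma 3.1.** *The sets $\mathcal N(\nu)$, $0<\nu\le1$, are uniformly bounded.*

*Proof.* We argue as in Lemmas 4.9 and 4.10 of [13]. Monotonicity gives $\langle x-\hat x,s-\hat s\rangle\ge0$, and therefore

$$
\nu\,(\rho_d\,Tr\,x+\rho_p\,Tr\,s)\le\langle x,s\rangle+\langle\hat x,\hat s\rangle .\tag{3.3}
$$

The right side is $O(\nu)$ by (3.2) and $\langle x^*,s^*\rangle=0$. $\square$

To treat SDO at the same time, we isolate the properties that we need. Let $\mathcal A\subseteq\mathcal V\times\mathcal V$ be an affine space whose direction space $\mathcal L$ satisfies $\langle u,v\rangle\ge0$ for all $(u,v)\in\mathcal L$. A *monotone path* is a bounded curve in $\mathrm{int}\,\mathcal K\times\mathrm{int}\,\mathcal K$ that satisfies, for some fixed $p\in\mathcal V$,

$$
(x(\nu),s(\nu)-\nu p)\in\mathcal A,\qquad x(\nu)\circ s(\nu)=\nu\mu^0e,\qquad0<\nu\le1.\tag{3.4}
$$

We call the path *symmetric* if $\langle u,v'\rangle=\langle u',v\rangle$ for all $(u,v),(u',v')\in\mathcal L$. We call it *linear* if all these inner products vanish.

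The central path of an MSLCP is a monotone path, and it is symmetric if $M$ is. The central path of a strictly feasible primal-dual SDO pair is linear, with $p=0$.

For each $\nu$, system (3.4) has only one interior solution. Indeed, $s=\mu x^{-1}$, and $\langle x-x',x^{-1}-x'^{-1}\rangle<0$ for distinct interior points $x,x'$. In particular, a monotone path is semialgebraic and has a limit $(x(0),s(0))$.

**Lemma 3.2.** *Consider a monotone path. Let $(x',s')\in\mathcal K\times\mathcal K$ be a bounded family, depending on $\nu$, with $\mathrm{dist}((x',s'),\mathcal A)=O(\nu)$ and $\langle x',s'\rangle=O(\nu)$. Then*

$$
x'\preceq Cx(\nu),\qquad s'\preceq Cs(\nu).
$$

*For an MSLCP, $x\asymp x(\nu)$ and $s\asymp s(\nu)$ uniformly on $\mathcal N(\nu)$.*

*Proof.* The pair $(x(\nu)-x',s(\nu)-s')$ is bounded and lies within $O(\nu)$ of $\mathcal L$. The inner product of its components is therefore at least $-C\nu$. It follows that

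$$
\langle x',s(\nu)\rangle+\langle x(\nu),s'\rangle=O(\nu).
$$

Both terms are nonnegative. Since $s(\nu)=\mu x(\nu)^{-1}$, inequality (2.1) proves the first assertion.

By Lemma 3.1, this assertion applies to the points of $\mathcal N(\nu)$. Inverting the resulting inequalities and using (3.2) gives the reverse ones. $\square$

## 4. Analysis of the Central Path

Fix a monotone path, and choose a semialgebraic spectral decomposition $x(\nu)=\sum_i\lambda_i(\nu)c_i(\nu)$. The limits $c_i=\lim c_i(\nu)$ form a Jordan frame. Also $\lambda_i(\nu)=\Theta(\nu^{a_i})$ for rational numbers $a_i$, which lie in $[0,1]$ because $x(\nu)$ and $s(\nu)$ are bounded.

We call $\mathcal E=\{a_1,\dots,a_r\}$ the set of *exponents*, and its least common denominator $N$ the *index* of the path. Put

$$
d(\nu)=\sum_{i=1}^r\nu^{a_i}c_i,\qquad z(\nu)=P(d(\nu)^{-1/2})\,x(\nu).
$$

The first step is to replace the moving frame by its limit.

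**Lemma 4.1.** *One has $x(\nu)\asymp d(\nu)$, and $z(\nu)$ converges to a point $z_0\in\mathrm{int}\,\mathcal K$.*

*Proof.* For each fixed integer $j\ge0$, Lemma 3.2 gives $x(2^{-j}\nu)\preceq Cx(\nu)$. Since $\lambda_i(\nu)c_i(\nu)\preceq x(\nu)$ for all $\nu$, we obtain

$$
0\preceq\nu^{a_i}c_i(2^{-j}\nu)\preceq Cx(\nu).\tag{4.1}
$$

Only finitely many powers $\nu^\beta$ with $0<\beta<1$ occur in the expansion of $c_i(\nu)$. Choose a polynomial $\varphi(t)=\sum_j\gamma_jt^j$ with $\varphi(1)=1$ and $\varphi(2^{-\beta})=0$ for all these $\beta$. Then

$$
\sum_j\gamma_j\,c_i(2^{-j}\nu)=c_i+O(\nu).
$$

Also $\nu e\preceq Cx(\nu)$, because $s(\nu)$ is bounded. Together with (4.1), this gives $\nu^{a_i}c_i\preceq Cx(\nu)$. Summing over $i$ gives $d(\nu)\preceq Cx(\nu)$.

Thus the eigenvalues of $z(\nu)$ are bounded away from zero. Their product is $\det x(\nu)/\det d(\nu)=\Theta(1)$, so they are also bounded above. Finally, $z(\nu)$ is semialgebraic and therefore converges. $\square$

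Let $\mathcal V^\alpha$ be the sum of the Peirce spaces $\mathcal V_{ij}$ with $a_i+a_j=2\alpha$, and let $\Pi_\alpha$ be the orthogonal projection onto it. The operator $P(d^{1/2})$ acts on $\mathcal V^\alpha$ as multiplication by $\nu^\alpha$. Hence

$$
\Pi_\alpha x(\nu)=\nu^\alpha\,\Pi_\alpha z(\nu),\qquad \Pi_\alpha s(\nu)=\mu^0\nu^{1-\alpha}\,\Pi_\alpha\big(z(\nu)^{-1}\big).\tag{4.2}
$$

Write the Puiseux expansions as $x(\nu)=\sum_\beta\nu^\beta x_\beta$ and $s(\nu)=\sum_\beta\nu^\beta s_\beta$, with absent coefficients taken to be zero. Comparing coefficients in (3.4) gives

$$
(x_\beta,s_\beta)\in\mathcal L\qquad(\beta\ne0,1).\tag{4.3}
$$

**Lemma 4.2.** *The path is a convergent power series in $\nu^{1/N}$ near $\nu=0$, and $N$ is the least positive integer with this property.*

*Proof.* Let $\Gamma=\frac1{2N}\mathbb Z$. Split each Puiseux series as $f=f^\flat+f^\sharp$, where $f^\flat$ contains the powers with exponents in $\Gamma$. All the powers of $\nu$ displayed in (4.2) have exponents in $\Gamma$. Therefore (4.2) and (4.3) give

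$$
\mu\,\langle z^\sharp,(z^{-1})^\sharp\rangle=\langle x^\sharp,s^\sharp\rangle\ge0.\tag{4.4}
$$

Suppose that $z^\sharp=\nu^\gamma u+o(\nu^\gamma)$ with $u\ne0$. Then $\gamma>0$, $\gamma\notin\Gamma$, and

$$
z^{-1}=(z^\flat)^{-1}-\nu^\gamma P(z_0)^{-1}u+o(\nu^\gamma).
$$

The series $(z^\flat)^{-1}$ has all its exponents in $\Gamma$. So $(z^{-1})^\sharp$ has leading term $-\nu^\gamma P(z_0)^{-1}u$, which contradicts (4.4). Thus $z=\tilde z(\zeta)$ is analytic in $\zeta=\nu^{1/(2N)}$.

For real $\zeta$ near zero, define

$$
\tilde x(\zeta)=P\Big(\sum_i\zeta^{Na_i}c_i\Big)\tilde z(\zeta),\qquad \tilde s(\zeta)=\mu^0P\Big(\sum_i\zeta^{N(1-a_i)}c_i\Big)\tilde z(\zeta)^{-1}.
$$

These functions are analytic, and they lie in $\mathrm{int}\,\mathcal K$ for small $\zeta\neq0$ of either sign. They satisfy (3.4) with $\nu=\zeta^{2N}$ for $\zeta>0$, and hence, by analyticity, for $\zeta<0$. Uniqueness of the interior solution shows that they are even. They are therefore analytic in $\zeta^2=\nu^{1/N}$.

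Minimality follows from $\langle x(\nu),c_i\rangle=\Theta(\nu^{a_i})$. $\square$

### 4.1. Upper Bound for $N$

Call a number a *proper midpoint* if it is the midpoint of two distinct elements of $\mathcal E$.

**Lemma 4.3.** *Let $\alpha\in\mathcal E\setminus\{0,\frac12,1\}$. Then $\alpha$ or $1-\alpha$ is a proper midpoint. If the path is symmetric, then $\alpha$ is a proper midpoint. If the path is linear, every element of $\mathcal E\cap(0,1)$ is a proper midpoint.*

*Proof.* By (4.2),

$$
\begin{aligned}
&\Pi_\alpha x_\beta=0\quad(\beta<\alpha),&&\Pi_\alpha x_\alpha=\Pi_\alpha z_0,\\
&\Pi_\alpha s_\beta=0\quad(\beta<1-\alpha),&&\Pi_\alpha s_{1-\alpha}=\mu^0\Pi_\alpha z_0^{-1}.
\end{aligned}\tag{4.5}
$$

Put $w(\alpha)=\langle\Pi_\alpha z_0,\Pi_\alpha z_0^{-1}\rangle$. Only the spaces $\mathcal V^\alpha$ with $1-\gamma\le\alpha\le\beta$ contribute to $\langle x_\beta,s_\gamma\rangle$. Hence

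$$
\langle x_\beta,s_\beta\rangle=0\quad(\beta<\tfrac12),\qquad\langle x_\beta,s_{1-\beta}\rangle=\mu^0w(\beta).\tag{4.6}
$$

Let $0<\beta<\frac12$. The quadratic form $\langle u,v\rangle$ is positive semidefinite on $\mathcal L$ and vanishes at $(x_\beta,s_\beta)$. This vector is therefore in the kernel of the form, so

$$
\langle x_\beta,s_{1-\beta}\rangle+\langle x_{1-\beta},s_\beta\rangle=0.
$$

Thus $w(\beta)+w(1-\beta)=0$. For a symmetric path the two terms are equal, so both vanish. For a linear path, (4.3) and (4.6) also give $w(\frac12)=0$.

Now suppose that a number $\alpha$ is not a proper midpoint. Then $\Pi_\alpha=P(c)$, where $c=\sum_{a_i=\alpha}c_i$. Choose $\eta>0$ with $z_0\succeq\eta e$ and $z_0^{-1}\succeq\eta e$. Both projections dominate $\eta c$, so $w(\alpha)\ge\eta^2\,Tr\,c$.

Hence $w(\alpha)\ge0$, with strict inequality if $\alpha\in\mathcal E$. Comparing this with the identities for $w$ proves all three assertions. $\square$

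**Lemma 4.4.** *Every monotone path has $N\le3^{r-1}$, and every linear path has $N\le2^{r-2}$. For an MSLCP with symmetric $M$, either $N=1$ or $N$ is even, and*

$$
N\le2^\kappa,\qquad\kappa=\min\{r-1,\ 1+\dim\ker M\}.
$$

*Proof.* Let $t=|\mathcal E\cap(0,1)|$. Take $\alpha\in\mathcal E$ farthest from $\frac12$. Neither $\alpha$ nor $1-\alpha$ is a proper midpoint, so $\alpha\in\{0,\frac12,1\}$ by Lemma 4.3. Thus either $\mathcal E=\{\frac12\}$ or $\mathcal E$ contains $0$ or $1$. In both cases $t\le r-1$.

By Lemma 4.3, the set $\mathcal E\cup(1-\mathcal E)\cup\{0,1\}$ is mediated. It has at most $t$ points in $(0,\frac12]$, so $N\le3^t$ by Lemma 2.2.

For a symmetric path, $\mathcal E\cup\{0,1\}$ is itself mediated, so $N\le2^t$. For a linear path with $t\ge1$, the extreme elements of $\mathcal E$ must be $0$ and $1$. Hence linear paths have $t\le r-2$.

Finally, let $M$ be symmetric. For $0<\beta<\frac12$, (4.3) and (4.6) give $\langle x_\beta,Sx_\beta\rangle=0$, and hence

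$$
s_\beta=Sx_\beta=0.\tag{4.7}
$$

For $\alpha\in\mathcal E$, both $\Pi_\alpha z_0$ and $\Pi_\alpha z_0^{-1}$ are nonzero. So (4.5) and (4.7) exclude exponents in $(\frac12,1)$.

By the triangular structure in (4.5), the vectors $x_\alpha$ with $\alpha\in\mathcal E\cap(0,\frac12)$ are linearly independent. They lie in $\ker S$, so $t\le1+\dim\ker M$.

If $t\ge1$, the largest exponent in $(0,1)$ must be $\frac12$, since a smaller value could not be a proper midpoint. Then $N$ is even. $\square$

### 4.2. Examples with Symmetric $M$

In the examples, $\mathcal V$ is the algebra of real symmetric $r\times r$ matrices, and $E_{ij}$ are the matrix units. The following lemma identifies the exponents without computing the path.

**Lemma 4.5.** *Consider a monotone path. Let $a_1,\dots,a_r\in[0,1]$ be given, and put $D=\mathrm{diag}(\nu^{a_i/2})$. Suppose that*

$$
x'=DZ(\nu)D,\qquad s'=\nu D^{-1}W(\nu)D^{-1}
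$$

*satisfy $\mathrm{dist}((x',s'),\mathcal A)=O(\nu)$, where $Z(\nu)$ and $W(\nu)$ have positive definite limits. Then $x(\nu)\asymp D^2$ and $s(\nu)\asymp\nu D^{-2}$. In particular, the $a_i$ are the exponents of the path.*

*Proof.* We have $\langle x',s'\rangle=\nu\langle Z,W\rangle=O(\nu)$. Lemma 3.2 gives $D^2\preceq Cx(\nu)$ and $\nu D^{-2}\preceq Cs(\nu)$. Inversion gives the reverse inequalities. $\square$

Let $0=a_1<\dots<a_r=\frac12$ be such that $\{2a_1,\dots,2a_r\}$ is mediated. For $1<i<r$, choose $i^-<i<i^+$ with $2a_i=a_{i^-}+a_{i^+}$. Define

$$
B_i=E_{ii}-\tfrac12(E_{i^-i^+}+E_{i^+i^-}),\qquad By=\sum_{1<i<r}y_iB_i .
$$

The $B_i$ are mutually orthogonal, and $B^TB=\frac32I$. Consider the MSLCP with $m=r-2$ and

$$
M=\begin{bmatrix}I&-B\\-B^T&B^TB\end{bmatrix},\qquad q_1=-E_{11},\qquad q_2=0.\tag{4.8}
$$

The matrix $M$ is symmetric and positive semidefinite. Since $B^TE_{11}=0$, the linear equations read

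$$
x=E_{11}+By+s,\qquad B^Ts=0.\tag{4.9}
$$

Here $S$ is the orthogonal projection onto $\ker B^T$, and $(E_{11},0,0)$ is a solution. Thus $\rho_p=\rho_d=1$ satisfies the starting condition (4.15) of [13].

**Lemma 4.6.** *For any $\rho_p,\rho_d>0$, the central path of (4.8) has exponents $a_1,\dots,a_r$. The solution $(E_{11},0,0)$ is unique, and the points of $\mathcal N(\nu)$ are at distance $\Theta(\nu^{a_2})$ from it.*

*Proof.* Consider the random walk that moves from $i$ to $i^-$ or $i^+$ with equal probabilities and stops at $1$ or $r$. Its expected duration is finite. Start it with mass $1/(4r)$ at each index $1<i<r$, and let $\pi_i$ be the resulting expected number of visits to $i$.

Since $B_i\succeq E_{ii}-\frac12(E_{i^-i^-}+E_{i^+i^+})$, conservation of mass gives

$$
\sum_i\pi_iB_i\succeq\mathrm{diag}\Big(-\frac14,\frac1{4r},\dots,\frac1{4r},-\frac14\Big).\tag{4.10}
$$

The matrix $H$ with entries $H_{jk}=1/(1+a_j+a_k)$ is positive definite, because it is the Gram matrix of the functions $t^{a_j}$ on $[0,1]$. With $D$ as in Lemma 4.5, put

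$$
s'=\nu D^{-1}HD^{-1},\qquad x'=E_{11}+\sum_i\pi_i\nu^{a_i}B_i+s'.
$$

The entry $s'_{jk}$ depends only on $a_j+a_k$. Hence $B^Ts'=0$, and $(x',s')\in\mathcal A$ by (4.9). Since $DB_iD=\nu^{a_i}B_i$, we have

$$
D^{-1}x'D^{-1}\longrightarrow E_{11}+\sum_i\pi_iB_i+\tfrac12E_{rr}.
$$

This limit is positive definite by (4.10). Lemma 4.5 now gives the exponents.

Apply Lemma 3.2 to an arbitrary solution, regarded as a constant family, and let $\nu\to0$. It follows that $s=0$ and that $x$ is a multiple of $E_{11}$. Then (4.9) forces $y=0$ and $x=E_{11}$.

On $\mathcal N(\nu)$, Lemma 3.2 gives $x_{ii}=\Theta(\nu^{a_i})$ and $s=O(\sqrt\nu)$. Moreover $x=E_{11}+By+s+O(\nu)$, and the diagonal of this equation gives $y_i=O(\nu^{a_i})$. The distance is therefore $O(\nu^{a_2})$, and it is at least $x_{22}=\Theta(\nu^{a_2})$. $\square$

The slowest member of this family is

$$
a_i=2^{\,i-r-1}\quad(2\le i\le r),\qquad i^-=1,\qquad i^+=i+1.\tag{4.11}
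$$

For this choice the lower bound has an explicit constant.

**Lemma 4.7.** *For the instance given by (4.8) and (4.11), with $\rho_p=\rho_d=1$, every point of $\mathcal N(\nu)$, $0<\nu\le1$, satisfies*

$$
x_{22}\ge\frac{\nu^{1/2^{r-1}}}{10r^3}.
$$

*Proof.* Put

$$
x'=E_{11}+\frac1r\Big(\sum_{1<i<r}\nu^{a_i}B_i+\sqrt\nu\,E_{rr}\Big).
$$

Its lower right block of order $r-1$ is diagonal and positive definite. The Schur complement of that block is $1-(r-2)/(4r)>0$. Thus $x'\succ0$, and $Tr\,x'\le2$.

Equation (3.1) reads $s=S(x-E_{11})+\nu p$, where $p=E_{11}+\frac23\sum_iB_i$ and $\|p\|^2\le r$. By (3.2) and (3.3), $\langle x,s\rangle\le\frac32r\nu$ and $Tr\,x\le\frac52r$. Hence $\|x'-x\|\le\frac72r$.

Let $g=S(x-E_{11})$ and $g'=S(x'-E_{11})=\sqrt\nu E_{rr}/r$. Using $\langle g'-g,g\rangle\le\|g'\|^2/4$, we get

$$
\begin{aligned}
\langle x',s\rangle&=\langle x,s\rangle+\langle g'-g,g\rangle+\nu\langle x'-x,p\rangle\\
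&\le\nu\Big(\frac32r+\frac1{4r^2}+\frac72r^{3/2}\Big)\le5r^2\nu .
\end{aligned}
$$

Now (3.2) and (2.1) give $x'\preceq10r^2x$. Comparing the $(2,2)$ entries proves the lemma. $\square$

### 4.3. An Example without Symmetry

Lemma 4.3 suggests making $1-a_i$ the midpoint of $a_{i-1}$ and $a_i$. This leads to the sequence $0,\frac23,\frac49,\frac{14}{27},\dots$, that is,

$$
a_i=\tfrac12\Big(1-\big(-\tfrac13\big)^{i-1}\Big),\qquad\frac{a_{i-1}+a_i}2=1-a_i .\tag{4.12}
$$

Let $F_i=E_{i-1,i}+E_{i,i-1}$. Put $b=E_{rr}$ if $r$ is even, and $b=F_r$ if $r$ is odd. Take $m=0$, $q_1=0$ and

$$
Mx=\sum_{i=2}^r\big(\langle F_i,x\rangle E_{ii}-\langle E_{ii},x\rangle F_i\big)+\langle b,x\rangle b .\tag{4.13}
$$

Then $\langle x,Mx\rangle=\langle b,x\rangle^2\ge0$. Every pair $(\xi E_{11},0)$ with $\xi\ge0$ is a solution.

**Lemma 4.8.** *For any $\rho_p,\rho_d>0$, the central path of (4.13) has index $3^{r-1}$. Its distance from its limit is $\Theta(\nu^{1/3^{r-1}})$, while its distance from the solution set is $O(\nu^{2/9})$.*

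*Proof.* Let $D=\mathrm{diag}(\nu^{a_i/2})$ and $\chi=\frac12(1+3^{1-r})$. By (4.12),

$$
DE_{ii}D=\nu^{a_i}E_{ii},\qquad DF_iD=\nu^{1-a_i}F_i,\qquad DbD=\nu^\chi b .
$$

Define

$$
Z=\sum_{i=1}^r4^{-i}E_{ii}+\sum_{i=2}^r4^{-i}F_i,\qquad W=2\sum_{i=1}^r4^{-i}E_{ii}-\sum_{i=2}^r4^{-i}F_i .
$$

Congruence by $\mathrm{diag}(2^i)$ turns $Z$ into $I+\frac12\sum F_i$ and $W$ into $2I-\frac12\sum F_i$. Both are positive definite, since the eigenvalues of $\sum F_i$ lie in $(-2,2)$.

Put $x'=DZD$ and $s'=Mx'+\frac\nu2E_{11}$. Substitution gives

$$
\nu^{-1}Ds'D=W+\nu^{2\chi-1}\langle b,Z\rangle b\longrightarrow W .
$$

By Lemma 4.5, $x(\nu)\asymp D^2$ and $s(\nu)\asymp\nu D^{-2}$. The least common denominator of the $a_i$ is $3^{r-1}$. Hence the distance to the limit is $O(\nu^{1/3^{r-1}})$, by Lemma 4.2.

For $i\ge2$ we have $\frac49\le a_i\le\frac23$. So all entries of $x(\nu)$ other than $x_{11}$, and all entries of $s(\nu)$, are $O(\nu^{2/9})$. This proves the assertion about the solution set.

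It remains to bound the distance to the limit from below. For $r=2$, this follows from $s_{22}=\Theta(\nu^{1/3})$.

Let $r\ge3$. The path satisfies $s=Mx+\nu p$, where $p=\rho_dI-\rho_pM(I)$ is tridiagonal and $p_{11}=\rho_d$. The entries $x_{ii}$ and $x_{i-1,i}$ with $i\ge2$ are $O(\nu^{1/3})$. Taking the inner product of the equation with $x$ and dividing by $\nu$ therefore gives

$$
\rho_d\,x_{11}=r\mu^0-\frac{\langle b,x\rangle^2}{\nu}+O(\nu^{1/3}).
$$

If $r$ is even, then $\langle b,x\rangle=x_{rr}=\Theta(\nu^\chi)$. If $r$ is odd, then $\langle b,x\rangle=s_{rr}-\nu p_{rr}=\Theta(\nu^\chi)$. Since $2\chi-1=3^{1-r}<\frac13$, we conclude that

$$
r\rho_p-x_{11}(\nu)=\Theta(\nu^{1/3^{r-1}}).\qquad\square
$$

### 4.4. Complexity Analysis

We now combine the bounds with the examples.

**Theorem 4.9.** *Consider a solvable monotone MSLCP with $M_{22}\succ0$ over a symmetric cone of rank $r\ge2$, and let $\rho_p,\rho_d>0$. Let $N$ be the index of its central path. The path is analytic in $\nu^{1/N}$ at zero and lies within $O(\nu^{1/N})$ of its limit. Moreover:*

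*(i) If $M$ is symmetric, then $N$ is $1$ or even, and $N\le2^{\min\{r-1,\,1+\dim\ker M\}}$. If also $M_{11}\succ0$, then $N\le2^{\min\{r-1,\,m+1\}}$.*

*(ii) For all $r\ge2$ and $m\ge0$, every positive even $N\le2^{\min\{r-1,\,m+1\}}$ is the index of an instance with symmetric $M$, $M_{11}=I$ and a unique solution. The path of this instance is at distance $\Theta(\nu^{1/N})$ from the solution.*

*(iii) In general $N\le3^{r-1}$. For every $r\ge2$ there is an instance with $N=3^{r-1}$ whose path is at distance $\Theta(\nu^{1/N})$ from its limit.*

*Proof.* Since $y$ is affine in $(x,\nu)$, everything except (ii) follows from Lemmas 4.2, 4.4 and 4.8.

For (ii), apply Lemma 2.3 with $\ell=N/2$ and halve the resulting set. The corresponding instance (4.8) has order at most $r$ and at most $m$ free variables. By Lemma 4.6, it has index $N$ and convergence exponent $a_2=1/N$.

To reach the prescribed $r$ and $m$, append uncoupled scalar cone variables with equations $s_j=x_j$, and uncoupled free variables with equations $y_j=0$. The new cone variables have exponent $\frac12$, so the index and the rate are unchanged. $\square$

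**Corollary 4.10.** *The central path of a strictly feasible primal-dual SDO pair of order $r\ge2$ is analytic in $\mu^{1/N}$ at zero for some $N\le2^{r-2}$. Every positive integer $N\le2^{r-2}$ is the least such value for some pair of order $r$, whose path is at distance $\Theta(\mu^{1/N})$ from its limit.*

*Proof.* The bound follows from Lemmas 4.2 and 4.4.

For the converse, let $\{2a_1,\dots,2a_{r'}\}$ be the set given by Lemma 2.3 for $\ell=N$, so that $r'\le r$. Use the notation of Lemma 4.6 in order $r'$. Let $R$ be the span of the $B_i$ and $E_{r'r'}$, and take

$$
\mathcal A=(E_{11}+R)\times(E_{r'r'}+R^\perp).
$$

With $D=\mathrm{diag}(\nu^{a_i})$, the pair

$$
x'=D\Big(E_{11}+\sum_i\pi_iB_i+E_{r'r'}\Big)D,\qquad s'=2\nu D^{-1}HD^{-1}
$$

lies in $\mathcal A$. It is strictly feasible by (4.10). Lemma 4.5 gives the exponents $2a_i$, so the index is $N$ and $x_{22}=\Theta(\mu^{1/N})$. Appending a fixed identity block to the primal matrix raises the order to $r$. $\square$

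Finally, we return to the algorithm of [13].

**Theorem 4.11.** *Let $M$ be symmetric, and run the algorithm of [13] with a fixed $\theta\in(0,1)$. The following statements hold for every main iterate that it produces, where $k$ denotes the iteration number and $0<\varepsilon<1$.*

*(i) On the instance given by (4.8) and (4.11), with $\rho_p=\rho_d=1$, an iterate within distance $\varepsilon$ of the solution has*

$$
k\ge\frac{1-\theta}{\theta}\,2^{r-1}\log\frac1{10r^3\varepsilon}.
$$

*In particular, for $\theta=1/(66r)$ one has $k\ge65r2^{r-1}\log(1/(10r^3\varepsilon))$.*

*(ii) On any instance, with $\kappa$ as in Lemma 4.4, every iterate with*

$$
k\ge\frac1\theta\Big(2^{\kappa+1}\log\frac1\varepsilon+C\Big)
$$

*is within distance $\varepsilon$ of a solution. The constant $C$ depends on the instance and the starting point.*

*Proof.* By Lemma 4.7, an iterate as in (i) satisfies $(1-\theta)^{k/2^{r-1}}\le10r^3\varepsilon$. Part (i) follows from $-\log(1-\theta)\le\theta/(1-\theta)$.

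For (ii), take $(x,y,s)\in\mathcal N(\nu)$. Lemmas 3.2 and 4.1 give $x\asymp d(\nu)$ and $s\asymp\nu d(\nu)^{-1}$. Hence $\Pi_\alpha x=O(\nu^\alpha)$ and $\Pi_\alpha s=O(\nu^{1-\alpha})$, and so

$$
(x,s)=(\Pi_0x,\Pi_1s)+O(\nu^{1/(2N)}).
$$

The spaces $\mathcal V^0$ and $\mathcal V^1$ are orthogonal subalgebras. The elements $\Pi_0x$ and $\Pi_1s$ dominate fixed positive multiples of the identities of these subalgebras.

The affine spaces $\mathcal A$ and $\mathcal V^0\times\mathcal V^1$ intersect, because both contain the limit of the path. The pair $(x,s)$ is within $O(\nu^{1/(2N)})$ of each, and hence of a point in their intersection. For small $\nu$ this point lies in $\mathcal K\times\mathcal K$ and has orthogonal components, so it determines a solution.

By Lemma 3.1, the distance bound $C\nu^{1/(2N)}$ extends to all $\nu\le1$. Substituting $\nu=(1-\theta)^k\le e^{-\theta k}$ and $N\le2^\kappa$ proves (ii). $\square$

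## 5. Concluding Remarks

The iteration bound of [13] cannot be strengthened from small residuals to small distance while remaining polynomial in $r$. For distance, the worst-case coefficient of $\log(1/\varepsilon)$ grows by a factor of order $2^r$. When $M_{11}\succ0$ the factor is of order $2^{\min\{r,m\}}$, so the number of free variables matters, although it does not enter the coefficient in the residual bound. Symmetry of $M$ has an exact effect on the path: it improves the worst convergence exponent from $3^{1-r}$ to $2^{1-r}$.

The exponents for the path are exact. For the iterates, the coefficients in the two parts of Theorem 4.11 differ by a factor of about two when $\theta$ is small. The constants in our upper bounds depend on the instance, and we have not estimated them.
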